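# Tracking Nash Equilibria of Multi-cluster Games in Open Networks: Stability at Every Churn Rate and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies distributed Nash equilibrium (NE) tracking in strongly monotone multi-cluster games where each time step is, at random, an update, an arrival or a departure. Sun, Meng and Lu stated an error bound for this model that needs rare membership changes and does not decrease with the cluster size. We show that the bound fails for their algorithm, and replace both. The new algorithm is tuned from a priori bounds and is told the type of each step. For every positive update probability, it converges linearly in expectation to a neighborhood of the NE. If the mean number of membership changes per update is below an absolute constant, the radius is at most proportional to that number and inversely proportional to the cluster size, up to a logarithm. A lower bound for deterministic first-order algorithms in high dimension matches this radius up to a constant, when arrivals are at least as frequent and as large as departures and the parameters lie in a specified polynomial range. An example shows that the limit on changes per update cannot be removed.

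**Keywords:** Multi-cluster games, open networks, Nash equilibrium tracking, extragradient method, lower bounds.

## 1. INTRODUCTION

In a multi-cluster game, the players of a cluster minimize a common cost while the clusters compete. For a fixed population, gradient tracking finds the NE at a linear rate (Meng and Li, 2023). When players join and leave, the NE moves, and departing players take information with them. The question is then how closely the NE can be followed.

Sun et al. (2026) posed this question with updates, arrivals and departures occurring with probabilities $p_u,p_a,p_d$. Their Theorem 1 states the limiting error bound
$$\frac{2B(p_a+p_d)}{1-\gamma_1}. \tag{1}$$
Here $B$ bounds the whole range of the NE, so (1) does not improve as the clusters grow. The condition $\gamma_1<1$ requires the contraction of an update to outweigh the expansion caused by membership changes. Moreover, the proof applies a closed-network estimate after the gradient tracking identity has been lost. Example 1 below shows that (1) is false for that algorithm.

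Later work preserves the identity by having departing players hand over a correction. Lei et al. (2026) do this for games and obtain an estimate between consecutive events, with a jump term that grows with the population. Unlike us, they let clusters appear and vanish and need no common event signal. Tao et al. (2026) do it for optimization over directed graphs. Their radius, like that of the open ADMM of Deplano et al. (2025), is expressed through assumed bounds on the perturbation per step.

Lower bounds are known for averaging in open systems (Monnoyer de Galland and Hendrickx, 2020), centralized tracking (Madden et al., 2021), and closed networks (Beznosikov et al., 2021; Kovalev et al., 2022). We know of none for NE tracking in open networks.

Let $R$ bound the displacement of the NE, $\kappa$ be the condition number, and $n$ be the least cluster size. Let $\tau$ be the communication time and $\nu$ the normalized churn rate, both defined below. The contributions are as follows.

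(1) An algorithm is designed in which departing players send nothing and the cluster graphs may switch at every step. Under Assumptions 1–5, its limiting error is at most $8R$ for every $p_u>0$. It is $O(R\min\{1,\kappa\tau\nu\})$ when the mean number of changes per cluster and update is at most $1/256$ (Theorem 1).

(2) A lower bound of the same form is proved for deterministic first-order algorithms with unlimited messages, in sufficiently high dimension (Theorem 2). In the parameter range of Corollary 1, this determines the optimal error up to a constant. That error is quadratic in $\kappa$ and decreases like $(\ln n)/n$.

(3) With eight changes per update, every algorithm can be forced to have constant error although $\kappa\tau\nu\to0$ (Example 2).

Section 2 gives the model, Section 3 the algorithm and both bounds, and Section 4 the two examples. Section 5 concludes.

*Notations:* $[m]=\{1,\dots,m\}$, $\|\cdot\|$ is the Euclidean or spectral norm, $P_\Omega$ is the projection onto $\Omega$, and $\mathbb I\{\cdot\}$ is an indicator. A point $y\in\Omega$ solves $\mathrm{VI}(F)$ if $\langle F(y),y'-y\rangle\ge0$ for all $y'\in\Omega$.

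## 2. PROBLEM FORMULATION

We use the model of Sun et al. (2026). Cluster $i\in[m]$ has a nonempty closed convex strategy set $\Omega_i\subseteq\mathbb R^{q_i}$. Put $\Omega=\prod_i\Omega_i\subseteq\mathbb R^q$. At time $k$ the cluster has a player set $\mathcal V_i^k$ of size $n_i^k$, and minimizes the average of its players' costs $f_{ij}$. Writing $g_{ij}=\nabla_if_{ij}$, the pseudo-gradient $F^k$ has blocks
$$F_i^k(y)=\frac1{n_i^k}\sum_{j\in\mathcal V_i^k}g_{ij}(y).$$
The *baseline* players, those present at time $0$, never leave. One of them in each cluster is its representative. Let $n=\min_in_i^0$.

The events $Z^k\in\{\eta_u,\eta_a,\eta_d\}$ (update, arrival, departure) are independent, with probabilities $p_u>0$, $p_a$, $p_d$. Every player observes $Z^k$, as in Algorithm 1 of Sun et al. At an update, neighbors exchange messages once. At the other steps, only arriving players receive messages. An *environment* chooses who arrives, who leaves, the new costs and the graphs, subject to the following assumptions.

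**Assumption 1.** Every $g_{ij}$ is $L$-Lipschitz on $\mathbb R^q$.

**Assumption 2.** Every $F^k$ is $\mu$-strongly monotone on $\mathbb R^q$.

Hence the NE $x^{*,k}$ is the unique solution of $\mathrm{VI}(F^k)$. Write $x^*=x^{*,0}$.

**Assumption 3.** Every player satisfies $\|g_{ij}(x^*)\|\le M$.

**Assumption 4.** In each cluster, at most $\bar A\ge1$ players join at an arrival, at most $\bar D\ge1$ leave at a departure, and $n_i^k\le N$. An arriving player has a neighbor who was already present.

**Assumption 5.** The representatives communicate over a fixed undirected graph of diameter at most $\Delta$. Each cluster graph is undirected, with a doubly stochastic weight matrix satisfying $\|W_i^k-\mathbf 1\mathbf 1^\top/n_i^k\|\le1-1/\chi$, where $\chi\ge1$.

*Remark 1.* These are the assumptions of Sun et al. with uniform constants $L$ and $\chi$ made explicit, and with $M$ enlarged to cover the finitely many baseline players.

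Define
$$\kappa=\frac{\sqrt mL}{\mu}\ge1,\qquad R=\frac{\sqrt mM}{\mu},\qquad \tau=\Delta+\lceil16\chi\ln(3\kappa N)\rceil .$$
The *load* $\ell^k$ of step $k$ is $0$, $\bar A$ or $\bar D$ at an update, arrival or departure, respectively. Put
$$\omega^k=\min\Big\{1,\frac{\kappa\ell^k}{n}\Big\},\qquad \nu=\frac{\mathbb E\,\omega^k}{p_u},\qquad \lambda=\frac{\mathbb E\min\{\ell^k,\tau\}}{p_u}.$$
Thus $\lambda\le(p_a\bar A+p_d\bar D)/p_u$, the mean permitted number of changes per cluster and update.

## 3. MAIN RESULT

Time is divided into *epochs*. Epoch $t$ consists of the steps $k_t<k\le k_{t+1}$, where $k_0=0$ and $k_{t+1}$ is the $8\tau$-th update after $k_t$. Its *members* are the players present at time $k_t$, and $\Lambda_t$ is its total load. The epoch is *quiet* if $\Lambda_t=0$, and *accepted* if
$$\Lambda_t\le\min\{\tau/8,\ n/(2400\kappa)\}.$$
The acceptance probability is denoted by $\sigma$.

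---

**Algorithm 1** Guarded extragradient tracking

**Initialization:** All players hold the same $x_0\in\mathbb R^q$, for instance $0$, and offsets $z_{ij}=0$. Let $\alpha=1/(4\sqrt mL)$.

**Procedure** STEP$(y)$ has four phases of $\tau$ updates each.

1. *Mixing.* Each member still present sets $(v_j,w_j)=(g_{ij}(y)-z_{ij},1)$. Other players use $(0,0)$. At each update the pairs are averaged with $W_i^k$.
2. *Selection.* At each update, a player adopts a pair with the largest $w$ among its own and its neighbors' pairs. At the end, representative $i$ sets $G_i=v/w$ and computes the block $P_{\Omega_i}[x_{t,i}-\alpha G_i]$.
3. *Exchange.* The representatives flood these blocks among themselves.
4. *Broadcast.* Each representative floods the resulting vector through its cluster. This vector is the output.

**Epoch $t$:** Compute $\hat x=\text{STEP}(x_t)$ and $x'=\text{STEP}(\hat x)$.

- Set $x_{t+1}=x'$ if the epoch is accepted, and $x_{t+1}=x_t$ otherwise.
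- If the epoch is quiet, set $z_{ij}=g_{ij}(x_t)-v_j$, with $v_j$ taken at the end of the first mixing phase. Otherwise set $z_{ij}=0$.

**Arrivals:** A new player copies the state of a neighbor who was already present, including the counters. It sets its offset to $0$, and its pair to $(0,0)$ during mixing. Undefined quantities, which occur only in rejected epochs, are set to $0$.

---

For $k_t\le k<k_{t+1}$, the players' estimate is $x^k=x_t$, and cluster $i$ plays the projection of its block onto $\Omega_i$. Messages have size $O(q)$, and a player evaluates at most two gradients per epoch. Mixing preserves sums in a quiet epoch, so the offsets of a cluster's members always sum to zero.

Several ingredients are known. The outer step is the extragradient method (Korpelevich, 1976), which Beznosikov et al. (2021) combine with repeated gossip in closed networks. The pairs come from ratio consensus (Kempe et al., 2003), and the offsets are a form of gradient tracking (Nedić et al., 2017). Resetting trackers after departures is an earlier device, reviewed by Lei et al. (2026). The selection phase and the acceptance test are what allow an iteration to survive changes that occur during it.

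Assumptions 1–5 are in force in Lemmas 1–4. The first lemma controls the motion of the NE.

**Lemma 1.** For each $k$ there is $c^k$ with $\|c^k\|\le\mu R$ such that $x^*$ solves $\mathrm{VI}(F^k-c^k)$. Moreover, for every player,
$$\|x^{*,k}-x^*\|\le R,\qquad\|g_{ij}(x^{*,k})\|\le2LR,\qquad\|x^{*,k}-x^{*,k-1}\|\le4R\omega^k .$$

*Proof:* If $y$ solves $\mathrm{VI}(F)$ and $y'$ solves $\mathrm{VI}(F')$, with $F'$ $\mu$-strongly monotone, adding the two inequalities gives
$$\|y-y'\|\le\|F'(y)-F(y)\|/\mu. \tag{2}$$
Let $c_i^k$ be the sum of $g_{ij}(x^*)/n_i^k$ over the non-baseline players. Then $\|c^k\|\le\sqrt mM=\mu R$, and $F_i^k(x^*)-c_i^k$ is a positive multiple of $F_i^0(x^*)$. Since $\Omega$ is a product, $x^*$ solves $\mathrm{VI}(F^k-c^k)$, and (2) gives the first bound. The second follows from $M=LR/\kappa\le LR$.

Adding or removing one player therefore changes $F_i(x^{*,k-1})$ by at most $4LR/n$. By (2), the NE moves by at most $4\kappa R\ell^k/n$. It also moves by at most $2R$. ∎

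The next lemma shows that flooding tolerates many changes. Flooding under heavier churn, reaching most nodes rather than all, was analyzed by Augustine et al. (2012).

**Lemma 2.** Consider a phase in which a cluster has at most $\tau/8$ individual arrivals and departures. Suppose that a baseline player is initially marked, marks persist, and each update marks all neighbors of marked players. Suppose also that an arriving player is marked whenever all players present are. Then all players are marked at the end of the phase.

*Proof:* Once all players are marked, this remains so. Suppose it never happens. Let $S$ be the marked set, $a=|S|\ge1$, and $b\ge1$ the number of unmarked players. By Assumption 5,
$$\mathbf 1_{S^c}^\top W\mathbf 1_S=\mathbf 1_S^\top(I-W)\mathbf 1_S\ge\frac{ab}{\chi(a+b)}\ge\frac{\min\{a,b\}}{2\chi}.$$
The rows of $W$ sum to one. So the number of players newly marked by an update is at least
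$$\max\Big\{1,\frac{\min\{a,b\}}{2\chi}\Big\}\ge\frac{\min\{a,b\}+\chi}{3\chi}.$$
Let $\Psi=\chi\ln(a+\chi)-\chi\ln(b+\chi)$. An update raises $\Psi$ by at least $\chi\ln(1+\frac1{3\chi})\ge\frac14$, through the first term if $a\le b$ and the second otherwise. One arrival or departure lowers $\Psi$ by at most $1$. Since $|\Psi|\le\chi\ln(1+N)$, we get $\tau/4-\tau/8\le2\chi\ln(1+N)$. This contradicts the choice of $\tau$. ∎

Since $\tau\ge\Delta$, it follows that all players receive the same outputs in an accepted epoch. Thus they always hold the same $x_t$. Put
$$\rho=\frac1{8\kappa},\qquad\varepsilon=Ne^{-\tau/\chi}\le\frac1{2400\kappa N},\qquad\delta_t=6\Big(\frac{\Lambda_t}n+\varepsilon\Big).$$
In an accepted epoch, $\delta_t\le\rho/24$.

**Lemma 3.** Consider STEP$(y)$ in an accepted epoch $t$. Let $V=\mathcal V_i^{k_t}$, $F=F^{k_t}$, and $u_j=g_{ij}(y)-z_{ij}$ for $j\in V$. Then
$$\|G_i-F_i(y)\|\le\delta_t\max_{j\in V}\|u_j-F_i(y)\|.$$
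In a quiet epoch, every $v_j$ at the end of mixing satisfies the same bound.

*Proof:* At the end of mixing, player $l$ holds $(v_l,w_l)=\sum_{j\in V}P_{lj}(u_j,1)$, with $P_{lj}\ge0$ and $w_l\le1$.

Fix $j$. Start with the $j$-th unit vector at time $k_t$ and let it evolve as follows. Apply the mixing matrices of this call, delete the coordinate of each departing player, and give each arriving player the current mean. Since the algorithm gives arriving players zero, the final vector dominates $(P_{lj})_l$.

Its mean starts at $1/|V|$. The mean is unchanged by mixing and arrivals, and grows by a factor of at most $1+1/n$ at each departure. Its Euclidean distance from the constant vectors starts below $1$. This distance does not increase at arrivals or departures, and contracts by $1-1/\chi$ at each mixing update. Hence $P_{lj}\le e^{\Lambda_t/n}/|V|+e^{-\tau/\chi}$, and
$$\sum_{j\in V}\big(P_{lj}-1/|V|\big)_+\le2\Lambda_t/n+\varepsilon. \tag{3}$$

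Next, $\sum_l(1-w_l)$ is preserved by mixing and does not increase at departures. Each non-member contributes $1$ to it on entering the phase. So the sum is at most $\Lambda_t$, and some baseline player ends mixing with $w\ge1-\Lambda_t/n$. Mark the players holding such a pair. By Lemma 2, the representative selects a pair $(v_l,w_l)$ with $w_l\ge1-\Lambda_t/n\ge5/6$.

For any such pair, (3) gives
$$\sum_{j\in V}\big|P_{lj}-1/|V|\big|=2\sum_{j\in V}\big(P_{lj}-1/|V|\big)_++1-w_l\le5\Lambda_t/n+2\varepsilon.$$
The offsets sum to zero, so the $u_j$ have mean $F_i(y)$. Therefore
$$v_l-w_lF_i(y)=\sum_{j\in V}\big(P_{lj}-1/|V|\big)\big(u_j-F_i(y)\big).$$
Dividing by $w_l$ proves the bound. In a quiet epoch all $w_l$ equal $1$. ∎

Lemma 3 turns an accepted epoch into an inexact extragradient step. We measure it from one of two reference points:

- (A) $y_t=x^{*,k_t}$, with $r=0$;
- (B) $y_t=x^*$, with $r=3\rho R$.

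Define, with the maximum taken over the members of epoch $t$,
$$e_t=\|x_t-y_t\|,\qquad s_t=\frac1L\max_{i,j}\|g_{ij}(y_t)-z_{ij}-F_i^{k_t}(y_t)\|.$$

**Lemma 4.** In both cases, an accepted epoch satisfies
$$\|x_{t+1}-y_t\|\le(1-\rho)e_t+\delta_t(e_t+s_t)+r .$$
If the epoch is quiet, then $s_{t+1}\le s_t/4+3e_t$. After any other epoch $s_{t+1}\le4R$, and also $s_0\le4R$.

*Proof:* Drop the index $t$. Let $c=0$ in case (A) and $c=c^{k_t}$ in case (B). Then $y$ solves $\mathrm{VI}(\tilde F)$ for $\tilde F=F^{k_t}-c$, and $\frac32\alpha\|c\|\le r$.

Consider the exact steps $p=P_\Omega[x-\alpha\tilde F(x)]$ and $p'=P_\Omega[x-\alpha\tilde F(p)]$. The following estimate is classical. The projection inequality for $p'$ gives
$$\|p'-y\|^2\le e^2-\|x-p'\|^2+2\alpha\langle\tilde F(p),y-p'\rangle .$$
We have $\langle\tilde F(p),y-p\rangle\le-\mu\|p-y\|^2$ and $\langle x-\alpha\tilde F(x)-p,\,p'-p\rangle\le0$. Also, $\alpha\tilde F$ is $\frac14$-Lipschitz. These facts yield
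$$\|p'-y\|^2\le e^2-\tfrac{15}{16}\|x-p\|^2-\tfrac1{2\kappa}\|p-y\|^2\le\big(1-\tfrac1{4\kappa}\big)e^2 .$$
Thus $\|p'-y\|\le(1-\rho)e$.

Let $\xi,\xi'$ be the errors of the stacked vector $G$ in the two calls. At a query point $y'$, the maximum in Lemma 3 is at most $L(s+2\|y'-y\|)$. So $\alpha\|\xi\|\le\frac\delta4(s+2e)$. Since $y=P_\Omega[y-\alpha\tilde F(y)]$ and $\delta\le\frac12$,
$$\|\hat x-y\|\le\tfrac54e+\alpha\|\xi+c\|\le\tfrac32e+\tfrac s8+\alpha\|c\|.$$
Hence $\alpha\|\xi'\|\le\frac\delta4(\frac54s+3e+2\alpha\|c\|)$. Nonexpansiveness of the projection now gives
$$\|x'-p'\|\le\alpha\|\xi'+c\|+\tfrac14\alpha\|\xi+c\|\le\delta(e+s)+\tfrac32\alpha\|c\|,$$
which proves the first claim.

In a quiet epoch, $F$ and $y$ do not change. With the new offset,
$$g_{ij}(y)-z_{ij}-F_i(y)=[g_{ij}(y)-g_{ij}(x)]+[v_j-F_i(x)]+[F_i(x)-F_i(y)].$$
By Lemma 3, $s_{t+1}\le2e+6\varepsilon(s+2e)\le s/4+3e$. When the offsets are zero, Lemma 1 gives $s\le4R$. ∎

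Let $K(j,k)$ be the number of accepted epochs whose steps all lie in $(j,k]$. Put $\theta=1-\rho/2$ and $E_0=\|x_0-x^*\|+R$.

**Theorem 1.** Let Assumptions 1–5 hold and $p_u>0$. In every environment, the common estimate $x^k$ generated by Algorithm 1 has the following properties.

(a) For every event sequence and every $k\ge0$,
$$\|x^k-x^{*,k}\|\le\theta^{K(0,k)}E_0+R\min\Big\{8,\ 29\sum_{j=1}^k\omega^j\theta^{K(j,k)}\Big\}.$$

(b) With $\gamma=\exp(-\sigma p_u/(256\kappa\tau))$,
$$\mathbb E\|x^k-x^{*,k}\|\le3\gamma^kE_0+R\min\{8,\ 23000\,\kappa\tau\nu/\sigma\}.$$
Here $\sigma\ge\max\{p_u^{8\tau},\,1-64\lambda-19200\,\tau\nu\}>0$, so $\gamma<1$.

(c) If $\lambda\le1/256$, then for an absolute constant $C$,
$$\limsup_{k\to\infty}\mathbb E\|x^k-x^{*,k}\|\le CR\min\{1,\kappa\tau\nu\}.$$

*Proof:* (a) Start from $(a_0,b_0)=(4R,0)$. Set $(a_{t+1},b_{t+1})=(a_t/4,\ b_t/4+3e_t)$ after a quiet epoch, and $(4R,0)$ otherwise. By Lemma 4, $s_t\le a_t+b_t$, and clearly $a_t\le4R$.

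Let $U_t=e_t+\rho b_t/12$. In an accepted epoch, Lemma 4 and $\delta_t\le\rho/24$ give
$$\begin{aligned}U_{t+1}&\le\Big(1-\rho+\frac\rho{24}+\frac\rho4\Big)e_t+\frac\rho{16}b_t+\delta_ta_t+r+\|y_{t+1}-y_t\|\\&\le\theta U_t+\delta_ta_t+r+\|y_{t+1}-y_t\|.\end{aligned} \tag{4}$$
In a rejected epoch, $U_{t+1}\le U_t+\|y_{t+1}-y_t\|$.

In case (B), the reference point is fixed and $\delta_ta_t+r\le\rho R/6+3\rho R\le7R(1-\theta)$. So $U_{t+1}-7R\le\theta(U_t-7R)$ in accepted epochs, and $U_{t+1}\le U_t$ in the others. Hence
$$\|x^k-x^*\|\le7R+\theta^{K(0,k)}\|x_0-x^*\|.$$
With Lemma 1, this gives the bound containing $8R$.

In case (A), let $\bar\omega_t$ be the sum of $\omega^k$ over epoch $t$. We use three estimates.

- By Lemma 1, $\|y_{t+1}-y_t\|\le4R\bar\omega_t$.
- In an accepted epoch $\Lambda_t/n\le\bar\omega_t$, so $\delta_ta_t\le6\varepsilon a_t+24R\bar\omega_t$.
- An epoch that is not quiet has $\bar\omega_t\ge1/n\ge48\varepsilon$. So in every epoch, $12\varepsilon a_{t+1}\le3\varepsilon a_t+R\bar\omega_t$.

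Since $\theta\ge3/4$, the quantity $\tilde U_t=U_t+12\varepsilon a_t$ satisfies
$$\tilde U_{t+1}\le\theta^{\mathbb I\{t\text{ accepted}\}}\tilde U_t+29R\bar\omega_t,\qquad\tilde U_0\le E_0 .$$
Iterating, and applying Lemma 1 to the steps of the unfinished epoch, proves the other bound.

(b) Condition on $Z^1,\dots,Z^j$. The epochs that begin after step $j$ are accepted independently with probability $\sigma$. Let $i=\lfloor p_u(k-j)/(16\tau)\rfloor-1$, and suppose $i\ge0$. If $(j,k]$ contains at least $p_u(k-j)/2$ updates, the first $i$ of these epochs are complete by time $k$. Chernoff's inequality gives
$$\mathbb E[\theta^{K(j,k)}\mid Z^1,\dots,Z^j]\le(1-\sigma\rho/2)^i+e^{-p_u(k-j)/8}\le3\gamma^{k-j}.$$
The final bound also holds if $i=-1$, since it then exceeds $1$. Take expectations in (a), using $\mathbb E\omega^j=p_u\nu$ and $1/(1-\gamma)\le257\kappa\tau/(\sigma p_u)$. This proves the error bound.

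An epoch is quiet with probability $p_u^{8\tau}$. Its rejection indicator is at most
$$\frac8\tau\sum_{k_t<k\le k_{t+1}}\min\{\ell^k,\tau\}+2400\,\bar\omega_t .$$
An epoch has mean length $8\tau/p_u$, so by Wald's identity this expression has mean $64\lambda+19200\,\tau\nu$.

(c) If $\tau\nu\le1/76800$, then $\sigma\ge1/2$ and (b) applies. Otherwise $\kappa\tau\nu>1/76800$, and the bound $8R$ suffices. ∎

*Remark 2.* Unlike (1), Theorem 1 has no stability condition. For fixed $m,L,\mu,M,\chi,\Delta$ and churn parameters with $\lambda\le1/256$, the radius is $O((\ln N)/n)$. Part (a) needs no probabilistic model, and gives exact linear convergence if arrival and departure steps cease. The algorithm does not use the probabilities. Under heavy churn $\sigma$ can be exponentially small, and convergence is then slow. The constants have not been optimized.

We turn to the lower bound. A *deterministic first-order algorithm* lets each player make at most $Q$ queries to its own gradient $g_{ij}$ per step, where $Q\ge1$ is any fixed number. Messages, memory and computation are unlimited, and all parameters may be known. Each player outputs an estimate $x_{(ij)}^k\in\mathbb R^q$, whose $i$-th block is its strategy.

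The following graphs mix well but delay information.

**Lemma 5.** Let $\emptyset\ne S\subsetneq S'\subseteq\mathcal V$. Let $\Pi_1$ average the coordinates in $S'$ and $\Pi_2$ those in $\mathcal V\setminus S$, each fixing the other coordinates. Then $W(S,S')=(\Pi_1+\Pi_2)/2$ is symmetric, doubly stochastic and positive semidefinite. It has no edge between $S$ and $\mathcal V\setminus S'$, and its spectral gap is at least $(4+8|S|/|S'\setminus S|)^{-1}$.

*Proof:* Only the gap needs proof. For a vector $x$, let $a,b$ be its means on $S'$ and $\mathcal V\setminus S$. Let $V_1,V_2$ be the corresponding sums of squared deviations, so that $x^\top(I-W)x=(V_1+V_2)/2$. Summing over the overlap gives $|S'\setminus S|(a-b)^2\le2(V_1+V_2)$. Hence
$$\sum_j(x_j-b)^2\le V_2+2V_1+2|S|(a-b)^2\le\Big(4+\frac{8|S|}{|S'\setminus S|}\Big)x^\top(I-W)x .\qquad∎$$

**Theorem 2.** Let $m\ge2$, $1\le\Delta<m$, $L\ge4\mu$, $\kappa\ge288$, $16\le\chi\le n$, $N\ge3n$, and $p_u,p_a,p_d>0$. Put
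$$\tau_-=\Delta+\chi\ln(8n/\chi),\qquad\nu_a=\frac{p_a}{p_u}\min\{1,\kappa\bar A/n\}.$$
There is a finite dimension, depending only on the parameters and $Q$, with the following property. For every deterministic first-order algorithm, some environment satisfying Assumptions 1–5 gives
$$\limsup_{k\to\infty}\mathbb E\min_{i,j}\|x_{(ij)}^k-x^{*,k}\|\ge cR\min\{1,\kappa\tau_-\nu_a\},$$
where $c>0$ is absolute. The environment uses unconstrained quadratic costs and does not see future events. The bound also holds for the profile played by the representatives.

The proof uses Nemirovski's (1992) resisting oracle, and splits a chain between distant players as in Scaman et al. (2017). The additional idea is to let established players carry the chain while a few new players activate it.

*Proof:* **Step 1: the network.** Let $h=\lceil m/4\rceil$ and $d_0=\max\{1,\lfloor\Delta/2\rfloor\}$. Take a path of length $d_0$ and enlarge its two ends into cliques containing all remaining clusters. As $m-d_0+1\ge2h$, we can place groups $I$ and $J$ of $h$ clusters each at the two ends.

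Every cluster has $n$ baseline players. Let $S_r$ consist of the first $s_r$ of them, starting with the representative, where $s_0=1$ and $s_{r+1}=s_r+\lceil16s_r/\chi\rceil$. Then $s_r+\chi/16\le(\chi/8)e^{16r/\chi}$. So $s_r\le n$ for
$$r\le\tau_1:=\lfloor(\chi/16)\ln(8n/\chi)\rfloor .$$
Put $\tau_0=\max\{\tau_1,d_0-1\}$. Then $\tau_0\ge2$ and $\tau_0\ge\tau_-/36$.

The last stage of each cycle below is divided into *periods* $0,1,\dots$, each ending with its $\tau_0$-th update. If $\tau_0=\tau_1$, a step preceded by $r$ updates of its period uses $W(S_r,S_{r+1})$ in every cluster. This is admissible by Lemma 5. In all other situations, clusters use uniform averaging. We obtain:

**(P)** Within a period, no chain of messages leads from one group to a non-baseline player of the other.

Indeed, if $\tau_0=\tau_1$, such a chain enters through a representative and is confined to $S_r$ after $r$ updates. Otherwise it would need $d_0>\tau_0$ updates.

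**Step 2: the costs.** All $q_i$ equal a number $q_0$ fixed in Step 4. Put
$$\beta=\frac{\sqrt hL}4\ge\frac{\kappa\mu}8,\qquad d=\Big\lfloor\frac\beta{36\mu}\Big\rfloor\ge\frac\kappa{576},$$
$$a=\min\{\bar A,\lceil n\mu/\beta\rceil\},\qquad b=\min\{\beta,n\mu/a\},\qquad\vartheta=\frac{ab}{n\mu}=\min\Big\{1,\frac{\bar A\beta}{n\mu}\Big\}.$$
Let $\beta_1=\beta/\sqrt d$ and $\beta_2=\dots=\beta_{2d}=\beta$. For orthonormal $u_\circ,u_0,\dots,u_{2d}\in\mathbb R^{q_0}$, define
$$\mathcal B=\sum_{j=0}^{d-1}\big(\beta_{2j+1}u_{2j}-\beta_{2j+2}u_{2j+2}\big)u_{2j+1}^\top,\qquad\|\mathcal B\|\le2\beta .$$
Write $\bar x_I=h^{-1/2}\sum_{i\in I}x_i$, and define $\bar x_J$ likewise. Baseline players have gradient $2\mu x_i$, so $x^*=0$. The other players are of two kinds, with the following gradients.

| | cluster $i\in I$ | cluster $i\in J$ |
|---|---|---|
| carrier | $2\mu x_i+h^{-1/2}\mathcal B\bar x_J$ | $2\mu x_i-h^{-1/2}\mathcal B^\top\bar x_I-Mu_\circ$ |
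| trigger | $2\mu x_i-h^{-1/2}b\,u_0u_\circ^\top\bar x_J$ | $2\mu x_i$ |

These are partial gradients of quadratic costs. They have Lipschitz constant at most $2\mu+L/2\le L$ and norm at most $M$ at $0$.

The environment repeats a cycle of three stages, acting simultaneously in all clusters of $I\cup J$.

1. For $T_1$ steps, each departure step removes the most recent non-baseline player, if any.
2. If none remains, new vectors $u_j$ are chosen. For $T_1$ steps, each arrival step admits one carrier, until there are $n$.
3. If stage 2 admitted $n$ carriers, then for $T=\lfloor d\tau_0/(2p_u)\rfloor\ge1$ steps each arrival step admits $a$ triggers, at most $\lfloor1/\vartheta\rfloor$ times.

A stage whose condition fails passes without membership changes. Choose $T_1$ so that, with probability at least $1/2$, stage 1 has $2n$ departure steps and stage 2 has $n$ arrival steps.

A cluster has at most $a/\vartheta\le n$ triggers, so its size is at most $3n$. Let $\phi$ be its fraction of carriers and $\psi$ be $b$ times its fraction of triggers. These numbers are the same throughout $I\cup J$, and $\psi\le\mu$. The terms in $\mathcal B$ cancel in $\langle F(x)-F(x'),x-x'\rangle$, which is therefore at least $(2\mu-\psi/2)\|x-x'\|^2$. All the assumptions hold.

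**Step 3: the equilibrium.** In stage 3 we have $\phi\ge1/3$, and the NE satisfies
$$2\mu\bar x_I+\phi\mathcal B\bar x_J=\psi u_0u_\circ^\top\bar x_J,\qquad2\mu\bar x_J-\phi\mathcal B^\top\bar x_I=\phi M\sqrt h\,u_\circ .$$
Thus $\eta:=u_\circ^\top\bar x_J=\phi M\sqrt h/(2\mu)\ge R/12$. Suppose $\psi>0$. Let $\psi\eta\xi_j$ be $u_j^\top\bar x_I$ for even $j$ and $u_j^\top\bar x_J$ for odd $j$. With $\beta_0=\beta_{2d+1}=0$,
$$2\mu\xi_j+\phi(\beta_{j+1}\xi_{j+1}-\beta_j\xi_{j-1})=\mathbb I\{j=0\},\qquad0\le j\le2d. \tag{5}$$
Multiplying by $\xi_j$ and summing gives $\|\xi\|\le1/(2\mu)$. The odd equations give $\xi_{2j}=\xi_0/\sqrt d-\frac{2\mu}{\phi\beta}\sum_{l<j}\xi_{2l+1}$ for $1\le j\le d$. By the Cauchy–Schwarz inequality,
$$|\sqrt d\,\xi_{2j}-\xi_0|\le\frac d{\phi\beta}\le\frac1{12\mu}.$$
Adding equation $0$ to $d^{-1/2}$ times the other even equations gives $\xi_0+d^{-1/2}\sum_{j=1}^d\xi_{2j}=1/(2\mu)$. Hence $\xi_0\ge5/(24\mu)$ and $\sqrt d\,\xi_{2j}\ge1/(8\mu)$.

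At least $d/2$ indices $j\in[d]$ satisfy $2j\ge d$. So a vector whose blocks are all orthogonal to $u_d,\dots,u_{2d}$ is at distance at least
$$\psi\eta/(12\mu)\ge\psi R/(144\mu) \tag{6}$$
from the NE. This is trivially true also when $\psi=0$.

**Step 4: hiding the vectors.** Fix the history at the start of stage 2 and a unit vector $u_\circ$. For $-1\le s\le2d$, let $\mathcal R_s$ be the run over the rest of the cycle when $u_j$ is replaced by $0$ for all $j>s$.

Choose $u_0,u_1,\dots$ in turn. Take $u_s$ orthogonal to the earlier vectors and to every block of every query and output of $\mathcal R_{s-1}$, for all event sequences over the rest of the cycle. With $T_c=2T_1+T$, this is possible for
$$q_0=3^{T_c+1}m^2nT_c(Q+1)+2d+2 .$$

Say that $I$ owns the even vectors and $J$ the odd ones. For $s\ge1$, the gradients in $\mathcal R_s$ and $\mathcal R_{s-1}$ differ only at carriers. The difference is a multiple of $u_su_{s-1}^\top$ in the group owning $u_s$, and of $u_{s-1}u_s^\top$ in the other group. For $s=0$ they differ only at the triggers of $I$.

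We claim that $\mathcal R_s$ and $\mathcal R_{s-1}$ coincide through period $s-1$, where period $-1$ means stage 2. This holds for $s=0$, since stage 2 has no triggers.

Assume it for $s$. A discrepancy in period $s$ must originate in a query of $\mathcal R_{s-1}$ that is answered differently in $\mathcal R_s$. Such queries are orthogonal to $u_s$, so this can happen only in the group owning $u_s$. By (P), the carriers of the other group make the same queries in both runs through period $s$. Those queries are orthogonal to $u_s$.

Therefore the term $u_{s+1}u_s^\top$ vanishes along $\mathcal R_s$ through period $s$. The term $u_su_{s+1}^\top$ vanishes by the choice of $u_{s+1}$. This proves the claim for $s+1$.

Consequently, through period $d-1$ the actual run $\mathcal R_{2d}$ coincides with $\mathcal R_{s-1}$ for every $s\ge d$. All its outputs up to then are orthogonal to $u_d,\dots,u_{2d}$.

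**Step 5: the expectation.** Let $X$ and $Y$ count the arrival and update steps of stage 3. If that stage is carried out, it ends with
$$\frac\psi\mu\ge\frac\vartheta3\min\{X,\lfloor1/\vartheta\rfloor\}\ge\frac16\min\{1,\vartheta X\}.$$
If also $Y<d\tau_0$, then (6) applies at the end of the cycle. Markov's inequality gives $\mathbb P(Y<d\tau_0)\ge1/2$.

Given $X=x$, the variable $Y$ is binomial with $T-x$ trials, so $\mathbb P(Y<d\tau_0\mid X=x)$ is nondecreasing in $x$. Two nondecreasing functions of $X$ have nonnegative covariance. Also,
$$\mathbb E\min\{1,\vartheta X\}\ge1-\mathbb E(1-\vartheta)^X=1-(1-p_a\vartheta)^T\ge\tfrac12\min\{1,p_a\vartheta T\}.$$
The events of stage 3 are independent of the earlier ones. So the expected error at the end of every cycle is at least $R\min\{1,p_a\vartheta T\}/6912$. Finally, $T\ge d\tau_0/(4p_u)$ and $\vartheta\ge\frac18\min\{1,\kappa\bar A/n\}$, which gives the theorem. ∎

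Let $\mathcal E^*$ be the least limiting expected error that deterministic first-order algorithms can guarantee for every player, over all dimensions and environments.

**Corollary 1.** In addition to the conditions of Theorem 2, let $\lambda\le1/256$, $p_d\le p_a$, $\bar D\le\bar A$, $\chi\le\sqrt n$, and $\kappa,N\le n^{C_0}$. Then, with constants depending only on $C_0$,
$$\mathcal E^*=\Theta\Big(\frac{\sqrt mM}\mu\min\Big\{1,\ \kappa(\Delta+\chi\ln n)\frac{p_a}{p_u}\min\Big\{1,\frac{\kappa\bar A}n\Big\}\Big\}\Big),$$
and Algorithm 1 attains this order.

*Proof:* Here $\nu_a\le\nu\le2\nu_a$, and both $\tau$ and $\tau_-$ are of order $\Delta+\chi\ln n$. Apply Theorems 1(c) and 2. ∎

*Remark 3.* When $\kappa\bar A\le n$, the condition number enters twice. One player can move the NE by order $\kappa R/n$, and the network needs order $\kappa\tau$ updates to follow. Thus, in the range of Corollary 1, an error well below $R$ is achievable exactly when $p_a\bar A/p_u$ is well below $n/(\kappa^2\tau)$.

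## 4. EXAMPLES

Both examples are analyzed exactly, and no numerical simulation is reported.

**Example 1 (the bound (1) fails).** Take scalar unconstrained strategies and $n$ baseline players per cluster, each with cost $x_i^2/2$. Start Algorithm 1 of Sun et al. (2026) at zero. At the first arrival step, one player with cost $x_1^2/2-x_1$ joins cluster 1. Nobody joins or leaves afterwards, which their assumptions allow.

The new player takes the average of its neighbors' strategies and trackers, all of which are zero. Later updates add only the difference of two gradients at the same point. So every variable stays zero, while the first coordinate of the NE is $1/(n+1)$.

The error is therefore constant and positive, and the contraction in their Lemma 2 fails for every factor below one. For any fixed such factor, (1) tends to zero with $p_a+p_d$. Their Theorem 1 is thus false as stated.

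**Example 2 (a limit on $\lambda$ is necessary).** Let $m=2$, $q_i=1$, $L=\mu=M=1$, $\bar A=\bar D=1$, $p_u=1/9$, and $p_a=p_d=4/9$. Put $N=3n$, $K=\lceil\ln n\rceil+1$ and $\chi=16K$. Then $\lambda=8$ and $\kappa\tau\nu=O((\ln n)^2/n)$. We show that for large $n$, any algorithm, even a randomized one with unlimited queries, has $\limsup_k\mathbb E\|x_{(2j)}^k-x^{*,k}\|\ge1/10$ at every player $j$ of cluster 2.

Baseline costs are $x_i^2/2$. Each cycle first waits long enough to remove all non-baseline players with probability $1-o(1)$. The environment then draws a uniform sign $\varsigma$. It takes a set $\mathcal C$ of $K$ players of cluster 1, including the representative, and acts as follows for $3n$ steps.

- At an update, it picks a non-representative $o\in\mathcal C$, uses $W(\mathcal C\setminus\{o\},\mathcal C)$, and drops $o$ from $\mathcal C$.
- At an arrival with $|\mathcal C|<K$, it adds to $\mathcal C$ a new player with cost $x_1^2/2$. It uses $W(S,\mathcal C)$, where $S$ is $\mathcal C$ without the representative.
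- At any other arrival, it admits a player with cost $x_1^2/2-\varsigma x_1$.

Nobody leaves in this stage, and unspecified graphs use uniform averaging. The stage is abandoned if $|\mathcal C|=1$ or the population would exceed $N$. Lemma 5 shows that the graphs are admissible. Until abandonment, the states in $\mathcal C$ and in cluster 2 are independent of $\varsigma$.

Arrivals are four times as likely as updates. By the gambler's ruin formula and a union bound, $|\mathcal C|$ reaches $1$ with probability at most $3n\cdot4^{-(K-1)}\to0$. By the law of large numbers, with probability $1-o(1)$ there are at most $2n$ arrival steps, and they outnumber the updates by at least $n/2$.

In that case at least $n/2$ players have the signed cost, so $\varsigma x_1^{*,k}\ge1/6$ at the end of the stage. An estimate independent of $\varsigma$ has expected error at least $1/6-o(1)$.

## 5. CONCLUSION

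For strongly monotone multi-cluster games in open networks, we gave an algorithm whose limiting error is bounded at every churn rate with $p_u>0$. The error is $O(R\min\{1,\kappa\tau\nu\})$ when $\lambda\le1/256$, and some such restriction is necessary. In the range of Corollary 1, no deterministic first-order algorithm improves on this order uniformly in the dimension.

Outside that range the bounds may differ, through the logarithms in $\tau$ and $\tau_-$ and through the departure term in $\nu$. Theorem 2 does not cover randomized algorithms or small dimensions. It also remains open whether the same error is attainable without a common event signal and without a priori bounds.
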